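# The Minimax Efficiency of Rotation-Equivariant Shrinkage of the Time Variation Adjusted Covariance Matrix for Portfolio Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xia and Yu (2016) build minimum variance portfolios from the eigenvectors of the time variation adjusted (TVA) realized covariance matrix and from eigenvalues estimated with tick data. We determine how much this approach can guarantee when the covariance matrix is an arbitrary positive definite matrix. Prices follow their class $\mathcal C$, without drift or leverage, and the numbers of assets and returns satisfy $p/n\to y\in(0,1)$. Efficiency is the minimum variance divided by the variance of the selected portfolio. Over all rotation-equivariant choices of eigenvalues, including those that use the true covariance matrix, the minimax expected efficiency converges to an explicit constant $\eta_*(y)$. This constant is below $1/2$ and below the value $1-y$ attained by Tyler's estimator. The upper bound $1/2$ persists when $p\to\infty$ and $p/n\to0$. For $y\in(0,1)$, we construct a minimax rule from the TVA eigenvalues and the exact integrated variances of the TVA eigenportfolios. Using these variances directly as eigenvalues, which is the error-free version of the original proposal, gives a worst-case efficiency that tends to zero.

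*Some key words*: Portfolio Choice; Integrated Covariance Matrix; Spatial Sign Covariance Matrix; Minimax Efficiency; S-inequality.

## 1 Introduction

The minimum variance portfolio of Markowitz (1952) depends on the inverse of a covariance matrix, which is hard to estimate when there are many assets. A standard response is to keep the eigenvectors of an initial estimator and change its eigenvalues; see Ledoit and Péché (2011), Ledoit and Wolf (2017), and Bun, Bouchaud and Potters (2017).

Liu, Xia and Yu (2016, LXY hereafter) adapted this idea to high frequency data. They take eigenvectors from the TVA matrix of Zheng and Li (2011), which removes time-varying volatility by dividing each sparsely sampled return by its Euclidean norm. They then estimate the integrated variance of each eigenportfolio from tick data and use it as an eigenvalue. Their theory assumes that the eigenvalues of the integrated covariance (ICV) matrix are bounded away from zero and infinity.

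This assumption has two consequences. First, it excludes a market factor. Second, it makes the norm of a return an accurate measure of volatility, so that normalization costs nothing. With a market factor, the norm also reflects the factor realization. The TVA matrix then puts large weights on intervals in which the factor happened to move little. Since tick data can measure the eigenvalues very accurately, one may hope that the second step repairs the damage.

We find exactly how much can be repaired. We retain the model of LXY's theorems, with no drift or leverage, but allow every positive definite covariance matrix. We also remove all estimation error from their second step. For $p/n\to y\in(0,1)$, there are three results.

First, no rotation-equivariant choice of eigenvalues can asymptotically guarantee an expected efficiency above an explicit constant $\eta_*(y)<1/2$. Thus the worst-case expected variance exceeds twice the minimum. More data do not remove the obstruction: the bound $1/2$ also holds when $p\to\infty$ and $p/n\to0$ at any rate.

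Second, for $y\in(0,1)$ the bound is attained by an explicit rule that uses the same inputs as the error-free LXY estimator.

Third, the error-free LXY estimator has worst-case efficiency $\eta_*(y)$ under the trace criterion evaluated in their proofs. For the actual minimum variance portfolio, its worst-case efficiency tends to zero, already over one-factor models.

The closest earlier work concerns the spatial sign covariance matrix, of which the TVA matrix is a multiple. Magyar and Tyler (2014) showed, for fixed $p$ and a fixed covariance matrix, that its eigenvectors can have arbitrarily low asymptotic efficiency relative to those of Tyler's (1987) estimator. In that setting the eigenprojections are still consistent, and no loss remains in the limit. Zheng and Li (2011) obtained the usual Marčenko–Pastur limit when the largest eigenvalue is $O(p^\delta)$ times the average, with $\delta<1/2$. Recent papers study regularization (Elmerraji, Spall and Díaz, 2026), spiked eigenspaces (Wang, Yang and Han, 2026), and testing with pervasive factors (Feng, Zhou and Wang, 2026). To our knowledge, no sharp portfolio guarantee over all covariance matrices has been obtained for these eigenvectors.

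Our fixed-point equation and leave-one-out calculations are of the kind used by El Karoui (2013) for elliptical returns, although here the weights depend on the Gaussian vectors that they multiply. The worst factor structure is identified by the S-inequality of Latała and Oleszkiewicz (1999). Attainment of the bound rests on an inequality of Sampford (1953) for Mills' ratio.

Section 2 defines the problem. Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the appendix.

## 2 The Portfolio Problem: The Setup

The log-prices of $p$ assets are observed at times $t_0<\dots<t_n$, where $n>p$. We assume the following throughout.

**(A.i)** $dX_t=\gamma_t\Lambda\,d\mathbf B_t$, where $\mathbf B$ is a standard Brownian motion, $\gamma$ is scalar, and $\Lambda$ is nonrandom and invertible.

**(A.ii)** The process $\gamma$ and the sampling times are jointly independent of $\mathbf B$, and their law does not depend on $\Lambda$. The integral of $\gamma_t^2$ over every interval of positive length is finite and positive.

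The ICV over any period is then a multiple of $\Sigma=\Lambda\Lambda'/\operatorname{tr}(\Lambda\Lambda')$. Infima over $\Sigma$ are taken over all positive definite matrices of unit trace. The returns $\Delta X_k$ are positive multiples of independent vectors $x_k\sim N(0,\Sigma)$. Up to scale, the TVA matrix is

$$
S=\frac1n\sum_{k=1}^n\frac{x_kx_k'}{|x_k|^2}=\sum_{i=1}^p v_iu_iu_i',\qquad v_1>\dots>v_p>0 .
$$

Its eigenvalues are almost surely distinct, because their discriminant is a nonzero rational function of the $x_k$.

Put $q_i=u_i'\Sigma u_i$. These are the integrated variances that LXY estimate from tick data, normalized to sum to one. The error-free version of their estimator of $\Sigma^{-1}$ is

$$
P^q=\sum_i q_i^{-1}u_iu_i' .
$$

**Definition 2.1** (Class of rules $\mathcal R$). A rule is an estimator $P=\sum_i\pi_iu_iu_i'$ of $\Sigma^{-1}$ in which the $\pi_i$ are positive Borel functions of $(\Delta X_1,\dots,\Delta X_n,\Sigma)$. We require that they be unchanged when these arguments are replaced by $(O\Delta X_1,\dots,O\Delta X_n,O\Sigma O')$, for any orthogonal $O$.

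The class contains $P^q$ and all rotation-equivariant nonlinear shrinkage of $S$. Allowing $\Sigma$ as an argument represents perfectly informative tick data. The class excludes eigenvalues fitted to the particular vector $\mathbf 1=(1,\dots,1)'$, as in Bongiorno and Challet (2021).

The portfolio $P\mathbf 1/(\mathbf 1'P\mathbf 1)$ has efficiency

$$
\mathcal E(P,\Sigma)=\frac{(\mathbf 1'P\mathbf 1)^2}{(\mathbf 1'P\Sigma P\mathbf 1)(\mathbf 1'\Sigma^{-1}\mathbf 1)}\in(0,1].
$$

This is the minimum variance divided by the loss function of LXY.

## 3 The Limits of Regularizing the TVA Eigenvalues

### 3.1 The efficiency constant

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let $Q=\sum_j\lambda_jz_j^2$ with independent standard normal $z_j$. For $y\in(0,1)$, define $\tau>0$, $A$ and $\eta$ by

$$
h=\frac{\tau}{\tau+Q},\qquad \mathrm Eh=y,\qquad A=\mathrm E\{h(1-h)\},\qquad \eta(\Sigma,y)=\frac Ay. \tag{1}
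$$

These definitions also make sense when some $\lambda_j$ vanish.

Write $\eta_*(y)$ for the value of $\eta$ when $Q=z_1^2$, which represents one dominant factor. Let $M(a)=\{1-\Phi(a)\}/\phi(a)$ be Mills' ratio.

**Lemma 3.1.** *If $a>0$ solves $aM(a)=y$, then*

$$
\eta_*(y)=\frac12\left\{1-\frac{a^2(1-y)}{y}\right\}. \tag{2}
$$

*In every dimension, $\eta_*(y)\le\eta(\Sigma,y)\le1-y$. Moreover,*

$$
\frac{1-y}2<\eta_*(y)<\min\left(\frac12,\,1-y\right),\qquad \lim_{y\downarrow0}\eta_*(y)=\frac12 .
$$

### 3.2 A bound for all rules

The first theorem applies to any factor structure. We add one portfolio of small variance and average over the orientation of the resulting matrix.

**Theorem 3.1.** *Let $p/n\to y\in(0,1)$, and let $\Sigma_0$ be any sequence of positive definite $(p-1)\times(p-1)$ matrices of unit trace. There are positive $\varepsilon_p\to0$ such that $\Sigma_p=\operatorname{diag}(\Sigma_0,\varepsilon_p)/(1+\varepsilon_p)$ satisfies*

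$$
\sup_{P\in\mathcal R}\int \mathrm E\,\mathcal E(P,O\Sigma_pO')\,dO\le\eta(\Sigma_0,y)+o(1),
$$

*where $dO$ is Haar probability measure on the orthogonal group.*

### 3.3 A minimax estimator of the eigenvalues

Let $L(s)=\mathrm Ee^{-sQ}=\prod_j(1+2s\lambda_j)^{-1/2}$, and define

$$
C(t)=\tau\int_0^\infty\frac{e^{-s\tau}L(s)}{1+2st}\,ds,\qquad 0\le t\le1. \tag{3}
$$

Compute $\hat\tau$, $\hat A$ and $\hat C$ from (1) and (3), replacing the $\lambda_j$ by the $q_j$ and $y$ by $p/n$. Put $\epsilon_n=n^{-1/8}$ and $\chi(t)=\min\{1,(t/\epsilon_n-1)_+\}$. Our rule $P^*$ has eigenvalues

$$
\pi_i^*=\max\left[\epsilon_n,\ \frac{\hat A}{\hat\tau v_i}+\frac{\chi(q_i)}{q_i}\left\{1-\frac{\hat A}{\hat C(q_i)}\right\}\right]. \tag{4}
$$

It rescales $S^{-1}$ and corrects only the eigenportfolios whose share of total variance exceeds $\epsilon_n$.

**Theorem 3.2.** *(a) Let $p/n\to y\in(0,1)$. Uniformly in $\Sigma$,*

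$$
\mathrm E\,\mathcal E(P^*,\Sigma)\ge\min\{1/2,\ \eta(\Sigma,y)\}-o(1). \tag{5}
$$

*The rule $P^*$ is asymptotically minimax in $\mathcal R$, and*

$$
\sup_{P\in\mathcal R}\ \inf_\Sigma\ \mathrm E\,\mathcal E(P,\Sigma)\longrightarrow\eta_*(y).
$$

*(b) If $p\to\infty$ and $p/n\to0$, then*

$$
\limsup\ \sup_{P\in\mathcal R}\ \inf_\Sigma\ \mathrm E\,\mathcal E(P,\Sigma)\le\frac12 .
$$

**Remark 3.1.** Part (b) is an upper bound only; we do not prove attainment when $y=0$. Also, $P^*$ is designed for the worst case. We do not claim that it improves on $P^q$ at every $\Sigma$.

**Remark 3.2.** The gap between $\eta_*(y)$ and $1-y$ is a cost of the TVA eigenvectors. Tyler's estimator is affine equivariant up to scale and does not depend on the lengths of the returns. For standard normal data and $y\in(0,1)$, its version with trace $p$ differs from the sample covariance matrix by $o_p(1)$ in operator norm (Zhang, Cheng and Singer, 2016, Theorem 2.3). Its efficiency therefore converges to the classical value $1-y$ for every sequence of $\Sigma$, without any tick data.

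### 3.4 Integrated variances as eigenvalues

LXY evaluate their loss by replacing quadratic forms in $\mathbf 1$ with traces. The corresponding efficiency is

$$
\bar{\mathcal E}(P,\Sigma)=\frac{(\operatorname{tr}P)^2}{\operatorname{tr}(P\Sigma P)\operatorname{tr}\Sigma^{-1}} .
$$

As is well known, the Cauchy–Schwarz inequality $(\sum\pi_i)^2\le\sum\pi_i^2q_i\sum q_i^{-1}$ shows that $P^q$ maximizes $\bar{\mathcal E}$ over $\mathcal R$ for every sample. The two criteria nevertheless have very different worst cases.

**Theorem 3.3.** *(a) If $p/n\to y\in(0,1)$, then $\mathrm E\,\bar{\mathcal E}(P^q,\Sigma)\ge\eta(\Sigma,y)-o(1)$ uniformly in $\Sigma$, and*

$$
\inf_\Sigma\mathrm E\,\bar{\mathcal E}(P^q,\Sigma)\longrightarrow\eta_*(y).
$$

*(b) If $p\to\infty$ and $n>p$, there are matrices $\Sigma$ whose $p-1$ smallest eigenvalues are equal and for which $\mathrm E\,\mathcal E(P^q,\Sigma)\to0$.*

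**Remark 3.3.** In part (b), the factor's share of total variance tends to one. Normalization then divides Gaussian idiosyncratic returns by a Gaussian factor return, which produces Cauchy variables. Many TVA eigenportfolios acquire spurious factor exposure. The rule $P^q$ measures each of their variances correctly, but treats them as uncorrelated.

## 4 Numerical Illustration

Table 1 evaluates (2). The cost of the TVA eigenvectors is largest where the data are most plentiful.

**Table 1.** Limiting worst-case expected efficiency.

| $a$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $y=aM(a)$ | 0.116 | 0.259 | 0.438 | 0.656 | 0.843 |
| Best rule in $\mathcal R$: $\eta_*(y)$ | 0.462 | 0.411 | 0.340 | 0.237 | 0.127 |
| Tyler's estimator: $1-y$ | 0.884 | 0.741 | 0.562 | 0.344 | 0.157 |

The worst case requires a very strong factor, but Theorem 3.1 also covers moderate ones. Suppose that one factor explains a fixed share $\ell<1$ of the variance in $\Sigma_0$ and that the other eigenvalues are equal. In the limit, $Q=\ell z_1^2+1-\ell$. As $y\downarrow0$, the resulting lower bound on relative excess variance is

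$$
\frac1\eta-1\sim y\,\frac{\mathrm EQ^{-2}}{(\mathrm EQ^{-1})^2}.
$$

The multiplier of $y$ is $1.16$, $1.88$ and $4.62$ for $\ell=0.5$, $0.9$ and $0.99$. For Tyler's estimator it is one.

## 5 Conclusions

Under (A.i)–(A.ii) and $p/n\to y\in(0,1)$, rotation-equivariant regularization of the TVA matrix can guarantee exactly $\eta_*(y)$ over all positive definite covariance matrices. Exact eigenportfolio variances suffice to attain this value if they are used as in (4). More accurate tick data cannot raise it. A better guarantee requires different eigenvectors or giving up rotation equivariance.

## 6 Appendix

We first prove Lemma 3.1 and four auxiliary lemmas, and then the theorems. The letter $K$ denotes constants independent of the dimension and of $\Sigma$, and $\|\cdot\|$ is the operator norm. Uniformity in $\Sigma$ follows by working along arbitrary sequences.

We use coordinates in which $\Sigma$ is diagonal, with basis vectors $e_j$, and write $x_k=\Sigma^{1/2}z_k$. Put $\Omega=\Sigma^{1/2}P\Sigma^{1/2}$. Let $\omega$ be the unit vector proportional to $\Sigma^{-1/2}\mathbf 1$, expressed in these coordinates. Efficiency is a squared cosine:

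$$
\mathcal E(P,\Sigma)=\frac{(\omega'\Omega\omega)^2}{|\Omega\omega|^2}\ge1-\min\{1,|(\Omega-I)\omega|^2\}. \tag{6}
$$

Rotating $\Sigma$ leaves the law of $\Omega$ unchanged and lets $\omega$ range over all unit vectors.

We use three published results.

**S-inequality** (Latała and Oleszkiewicz, 1999). Suppose a closed symmetric convex set and a symmetric strip have equal standard Gaussian measure. After dilation by $t\ge1$, the set has at least the measure of the strip. The inequality is reversed for $0\le t\le1$.

**Mills' ratio** (Sampford, 1953). The function $\delta(a)=1/M(a)-a$ is positive and convex on $[0,\infty)$, and

$$
\delta(a)\{a+\delta(a)\}<1<\delta(a)\{a+2\delta(a)\}. \tag{7}
$$

**Smallest singular value** (Halko, Martinsson and Tropp, 2011, Proposition A.3). For an $N\times d$ standard Gaussian matrix with $N\ge d\ge2$, and $x>0$,

$$
\Pr\left\{s_{\min}\le\frac{x(N-d+1)}{3\sqrt N}\right\}\le x^{N-d+1}. \tag{8}
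$$

### 6.1 Inequalities for Gaussian quadratic forms

**Proof of Lemma 3.1.** For $h_*=a^2/(a^2+z_1^2)$, the standard integral formula for Mills' ratio gives $\mathrm Eh_*=aM(a)$. Differentiating gives

$$
\mathrm E\{h_*(1-h_*)\}=\frac a2\,\frac{d}{da}\{aM(a)\}.
$$

Since $dM/da=aM-1$, this proves (2). Equivalently, $y=a/(a+\delta)$ and $\eta_*=(1-a\delta)/2$, where $\delta=\delta(a)$. Hence $\eta_*<1/2$, with limit $1/2$ at zero, and (7) gives $\eta_*>(1-y)/2$. Jensen's inequality gives $\eta=1-\mathrm Eh^2/y<1-y$.

For the extremal property, put $F(x)=\Pr(Q\le\tau x)$ and $F_*(x)=\Pr(z_1^2\le a^2x)$. Since $\mathrm Eh=\mathrm Eh_*$,

$$
\int_0^\infty\frac{F(x)-F_*(x)}{(1+x)^2}\,dx=0 .
$$

By continuity, $F(x_0)=F_*(x_0)$ for some $x_0>0$. The S-inequality gives $F\le F_*$ below $x_0$ and $F\ge F_*$ above it. Therefore

$$
\mathrm Eh^2-\mathrm Eh_*^2=2\int_0^\infty\frac{F(x)-F_*(x)}{(1+x)^2}\left(\frac1{1+x}-\frac1{1+x_0}\right)dx\le0 .
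$$

This proves $\eta\ge\eta_*$. ∎

We next record some regularity properties. Since $\sum\lambda_j=1$,

$$
e^{-s}\le L(s)\le(1+2s)^{-1/2},\qquad \Pr(Q\le x)\le eL(1/x)\le2\sqrt x. \tag{9}
$$

Define

$$
B(t)=\tau^2\int_0^\infty\frac{se^{-s\tau}L(s)}{1+2st}\,ds .
$$

The identity $\mathrm E(z_j^2e^{-sQ})=L(s)/(1+2s\lambda_j)$ gives

$$
C_j:=C(\lambda_j)=\mathrm E(z_j^2h),\qquad B_j:=B(\lambda_j)=\mathrm E(z_j^2h^2).
$$

Also, $C(0)=y$ and $B(0)=y-A$.

Let $y$ range over a compact subset of $(0,1)$. The bounds on $L$ give $a^2\le\tau\le y/(1-y)$ and $C(t)\ge\tau/(\tau+3)$, while Lemma 3.1 bounds $A$ from below. For two spectra of unit sum,

$$
|L_\lambda(s)-L_{\tilde\lambda}(s)|\le\sqrt2\,s\,|\lambda-\tilde\lambda| .
$$

Finally, $\partial_\tau\mathrm Eh=A/\tau$ is bounded below. It follows that

$$
\tau,\ A,\ B(t),\ C(t),\ 1/\tau,\ 1/C(t)\ \text{ are bounded and Lipschitz in }(t,y,\lambda), \tag{10}
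$$

with the Euclidean norm on $\lambda$ and constants independent of the dimension. In particular,

$$
\left(1-\frac A{C_j}\right)^2+\frac{AB_j}{C_j^2}=1-\eta+O(\lambda_j). \tag{11}
$$

The next lemma controls the directions in which $\lambda_j$ is not small.

**Lemma 6.1.** *Let $\lambda_j>0$ and $D_j=\tau\,\mathrm E(z_j^2/Q)$. Then*

$$
\frac{AB_j}{C_j^2}\le\frac12,\qquad \frac A{D_j}+1-\frac A{C_j}\ge0 .
$$

**Proof.** Write $h=1/(b+\kappa z_j^2)$, where $\kappa=\lambda_j/\tau$ and $b\ge1$ is independent of $z_j$. Let $\mathrm E_b$ denote expectation given $b$, and put

$$
c=c(b)=\mathrm E_b(z_j^2h),\qquad t=\mathrm E_b(z_j^2h^2)/c .
$$

Gaussian integration by parts and the identity $h=(b+\kappa z_j^2)h^2$ give

$$
\mathrm E_bh=c(1+2\kappa t),\qquad b\,\mathrm E_bh^2=c(1+\kappa t).
$$

In this proof, set $a=(b/\kappa)^{1/2}$ and $\delta=\delta(a)$. Then $b\,\mathrm E_bh=a/(a+\delta)$ and $\kappa c=\delta/(a+\delta)$. Thus $1+2\kappa t=1/(a\delta)$, and (7) yields

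$$
bt(1+2\kappa t)=\frac{1-a\delta}{2\delta^2}\le1 .
$$

Consequently, $\mathrm E_bh^2\ge c\,t(1+\kappa t)(1+2\kappa t)$.

This cubic is convex for $t\ge0$. Average over $b$ and apply Jensen's inequality with weights proportional to $c$. With $\bar t=B_j/C_j$, we obtain

$$
0<\frac A{C_j}\le(1+2\kappa\bar t)\{1-\bar t(1+\kappa\bar t)\}. \tag{12}
$$

For $s=\bar t(1+\kappa\bar t)$, this gives $AB_j/C_j^2\le2s(1-s)\le1/2$.

The second claim is equivalent to $(A/C_j-1)(D_j/C_j-1)\le1$. Put $\alpha=\kappa^{-1/2}$. The function $c(b)$ is decreasing and log-convex on $[0,\infty)$, and $D_j=\mathrm Ec(b-1)$. Hence

$$
0\le\frac{D_j}{C_j}-1\le\frac{c(0)}{c(1)}-1=\frac{\alpha}{\delta(\alpha)} .
$$

With $w=\bar t/\alpha$, inequality (12) becomes

$$
\alpha(A/C_j-1)\le(2-\alpha^2)w-3\alpha w^2-2w^3=:J.
$$

It remains to show $J\le\delta(\alpha)$. This is immediate if $\alpha^2\ge2$, so assume $\alpha^2<2$. The tangent to $\delta$ at zero has intercept $\sqrt{2/\pi}$ and slope $2/\pi-1$. Convexity therefore gives $\delta(\alpha)\ge0.797-0.364\alpha$.

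If $w\ge0.35$, then $J\le4/(3\sqrt3)-0.3675\alpha$, which is below this line. If $w<0.35$, then $J\le0.7-0.35\alpha^2$. This is also below the line, because $0.35\alpha^2-0.364\alpha+0.097$ has negative discriminant. ∎

### 6.2 The inverse of a self-normalized covariance matrix

Let $z_1,\dots,z_n$ be independent $N(0,I_d)$ vectors, with $d\to\infty$. We need two settings.

**(I)** $d/n\to y\in(0,1)$ and $Q_k=z_k'\Sigma z_k$, where $\Sigma$ is diagonal with unit trace.

**(II)** $d/n\to0$ and $Q_k=f_k^2$, where the $f_k$ are independent standard normals, independent of the $z_k$.

Define $\tau$ and $\eta$ by (1) with ratio $d/n$. In (II), $\sqrt\tau\asymp d/n$ and $\eta\to1/2$. Put

$$
R_k=\frac{Q_k}\tau,\qquad W=\frac1d\sum_k\frac{z_kz_k'}{R_k},\qquad G=W^{-1},\qquad \Gamma=\frac1{d^2}\sum_k\frac{Gz_kz_k'G}{R_k^2}.
$$

Let $G_k$ be the inverse obtained by omitting the $k$th term of $W$, and let

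$$
T_k=z_k'G_kz_k/d,\qquad V_k=z_k'G_k^2z_k/d .
$$

Let $\mathcal I$ contain all indices in (I), and the indices with $R_k\le d^2$ in (II).

**Lemma 6.2.** *In both settings, $\|G\|\le\max_k\|G_k\|=O_p(1)$, and*

$$
\max_{k\in\mathcal I}\left(|T_k-1|+|V_k-\eta^{-1}|\right)=o_p(1),
$$

$$
\operatorname{tr}\Gamma=\eta^{-1}-1+o_p(1),\qquad \|\Gamma\|=O_p(d^{-1/3}).
$$

*In (I), every fixed positive moment of $\|G_1\|$ and of $1/T_1$ is bounded for large $d$.*

**Proof.** By (9), in both settings,

$$
n\Pr(R_1\le x)\le Kd\sqrt x,\qquad n\,\mathrm E(R_1^{-1};R_1>d^2)\le K. \tag{13}
$$

*Step 1: norm and moment bounds.* In (I), let $N=\lfloor(n+d)/2\rfloor$. Let $s$ be the minimum, over all $N$-element index sets $\mathcal J$, of the smallest eigenvalue of $d^{-1}\sum_{k\in\mathcal J}z_kz_k'$. By (8),

$$
\Pr(s\le x)\le2^n(K\sqrt x)^{N-d+1}.
$$

Thus $1/s$ has bounded moments. Writing $R_{(j)}$ for order statistics,

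$$
\max_k\|G_k\|\le\frac{R_{(N+1)}}s\le\frac{\sum_kR_k}{(n-N)s},
$$

and the right side has bounded moments.

In (II), split the indices of the $4d$ smallest $R_k$ into two groups of $2d$. Deleting one index leaves a group intact. The groups are independent of the $z_k$, and $R_{(4d)}=O_p(1)$. Hence (8) gives $\max_k\|G_k\|=O_p(1)$.

To bound $1/T_1$ in (I), put $m=\lfloor d/2\rfloor$ and let $R^\circ$ be the $(m+1)$th smallest of $R_2,\dots,R_n$. Since $\Pr(R^\circ\le x)\le2^n(K\sqrt x)^{m+1}$, the variable

$$
Z=\frac{\|\sum_{k\ge2}z_kz_k'\|}{dR^\circ}
$$

has bounded moments. Removing $m$ rank-one terms from $G_1^{-1}$ leaves a matrix of norm at most $Z$. So at least $d-m$ eigenvalues of $G_1$ are at least $1/Z$. Therefore $T_1\ge\chi^2_{d-m}/(dZ)$, which proves the moment claim.

*Step 2: traces.* Put $t=\operatorname{tr}G/d$ and $u=\operatorname{tr}G^2/d$. The vector $z_k$ is independent of $G_k$; in (II), this also holds given all the $f_k$. Moreover, $|\mathcal I|=O_p(d^2)$. Concentration of Gaussian quadratic forms, a union bound and rank-one interlacing give

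$$
\max_{k\in\mathcal I}(|T_k-t|+|V_k-u|)=o_p(1).
$$

The Sherman–Morrison formula gives

$$
G=G_k-\frac{G_kz_kz_k'G_k}{d(R_k+T_k)},\qquad \frac{Gz_k}{R_k}=\frac{G_kz_k}{R_k+T_k}. \tag{14}
$$

Taking traces of $GW$, $G^2W$ and $\Gamma$, we find

$$
1=\frac1d\sum_k\frac{T_k}{R_k+T_k},\qquad t=\frac1d\sum_k\frac{R_kV_k}{(R_k+T_k)^2},\qquad \operatorname{tr}\Gamma=\frac1d\sum_k\frac{V_k}{(R_k+T_k)^2}. \tag{15}
$$

In each sum, the indices outside $\mathcal I$ contribute at most $O_p(1)\,d^{-2}\sum_{k\notin\mathcal I}|z_k|^2/R_k$. This is $o_p(1)$ by (13).

For $h_k=1/(1+R_k)$, Chebyshev's inequality gives

$$
d^{-1}\sum_kh_k=1+o_p(1),\qquad d^{-1}\sum_kh_k(1-h_k)=\eta+o_p(1).
$$

The increasing function $F(x)=d^{-1}\sum_{k\in\mathcal I}x/(R_k+x)$ therefore satisfies $F(1)=1+o_p(1)$ and

$$
|F(x)-F(1)|\ge\frac{|x-1|}{\max(1,x)}\{\eta+o_p(1)\}.
$$

Since $\eta$ is bounded below, the first identity in (15) forces $t=1+o_p(1)$. The other two then give $u=\eta^{-1}+o_p(1)$ and $\operatorname{tr}\Gamma=(1-\eta)/\eta+o_p(1)$.

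*Step 3: the norm of $\Gamma$.* The terms with $R_k\ge d^{-2/3}$ sum to at most $d^{-1/3}G$. By (13), there are $O_p(d^{2/3})$ other terms. Each has trace $V_k/\{d(R_k+T_k)^2\}=O_p(1/d)$, uniformly. ∎

**Lemma 6.3.** *In (I), the matrices $\mathrm EG$ and $\mathrm EG^2$ are diagonal. Uniformly in $j$,*

$$
\eta\,\mathrm EG_{jj}=\frac A{C_j}+o(1),\qquad \eta^2\,\mathrm E(G^2)_{jj}=\frac{A^2+AB_j}{C_j^2}+o(1).
$$

**Proof.** Diagonality follows by changing the sign of one coordinate of every $z_k$. Apply (14) to $I=GW$ and $G=G^2W$, and use exchangeability. With $z=z_1$ and $z^{(j)}$ its $j$th coordinate,

$$
\frac dn=\mathrm E\frac{(G_1z)_jz^{(j)}}{R_1+T_1},\qquad
\frac dn\,\mathrm EG_{jj}=\mathrm E\left\{\frac{(G_1^2z)_jz^{(j)}}{R_1+T_1}-\frac{V_1(G_1z)_jz^{(j)}}{(R_1+T_1)^2}\right\}.
$$

All numerators have bounded moments, uniformly in $j$, and

$$
|(R_1+T_1)^{-1}-h_1|\le|T_1-1|/T_1 .
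$$

Lemma 6.2 and Hölder's inequality let us replace $T_1$ by $1$ and $V_1$ by $1/\eta$, with error $o(1)$.

Now use the independence of $G_1$ and $z$, and the fact that $h_1$ is even in each coordinate. We obtain

$$
\frac dn=C_j\,\mathrm E(G_1)_{jj}+o(1),\qquad
\frac dn\,\mathrm EG_{jj}=C_j\,\mathrm E(G_1^2)_{jj}-\frac{B_j}\eta\,\mathrm E(G_1)_{jj}+o(1).
$$

By (14) and the moment bounds, $\mathrm E|(G-G_1)e_j|^2=O(1/d)$. We may thus replace $G_1$ by $G$. Solving the two equations, with $A=\eta d/n$, proves the lemma. ∎

**Lemma 6.4.** *Let $\theta_j=\mathrm E(\lambda_jz_j^2/Q)$ and $\hat\Sigma=\sum_iq_iu_iu_i'$. Uniformly in $\Sigma$,*

$$
|v-\theta|+|q-\lambda|+\|\hat\Sigma-\Sigma\|_F=O_p(n^{-1/2}).
$$

*Also, $\theta_j\ge\lambda_j/3$.*

**Proof.** We have $\mathrm ES=\operatorname{diag}(\theta_j)$, and $\Delta=\|S-\mathrm ES\|_F$ satisfies $\mathrm E\Delta^2\le1/n$. As in Dürre, Tyler and Vogel (2016), $\theta_j=\theta(\lambda_j)$, where

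$$
\theta(t)=\int_0^\infty\frac{tL(s)}{1+2st}\,ds .
$$

By (9) and Jensen's inequality, $\theta(t)\ge t/3$ and $d\theta/dt\ge1/9$ on $(0,1]$. Hence the $\theta_j$ are ordered like the $\lambda_j$, and there is a $9$-Lipschitz function $\varphi$ on $\mathbb R$ with $\varphi(\theta_j)=\lambda_j$.

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Thus $\|\varphi(S)-\Sigma\|_F\le9\Delta$. The matrix $\hat\Sigma$ is the orthogonal projection of $\Sigma$ onto the span of the $u_iu_i'$, and this span contains $\varphi(S)$. Therefore $\|\hat\Sigma-\Sigma\|_F\le9\Delta$ and $|q-\varphi(v)|\le9\Delta$. The Hoffman–Wielandt inequality gives $|v-\theta|\le\Delta$, and so $|q-\lambda|\le18\Delta$. ∎

### 6.3 Proofs of the theorems

**Proof of Theorem 3.1.** By equivariance, averaging over $O$ is equivalent to fixing the diagonal matrix $\Sigma\propto\operatorname{diag}(\Sigma_0,\varepsilon)$ and replacing $\mathbf 1$ by an independent vector $g\sim N(0,I_p)$. Write the whitened returns as $(z_k',\zeta_k)'$, with $z_k\in\mathbb R^{p-1}$.

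Define unit vectors $r_i^\varepsilon=\Sigma^{1/2}u_i/\sqrt{q_i}$. The efficiency is the squared cosine between $\Sigma^{-1/2}g$ and

$$
\Sigma^{1/2}Pg=\sum_ic_ig_ir_i^\varepsilon,\qquad c_i=\pi_i\sqrt{q_i},\quad g_i=u_i'g .
$$

Given the returns, the $c_i$ are fixed and the $g_i$ are independent standard normals.

Let $\varepsilon\downarrow0$ with $n$ and $p$ fixed. The direction of $\Sigma^{-1/2}g$ tends to $\pm e_p$. The matrix $S$ tends to $\operatorname{diag}(S_0,0)$, where $S_0$ is the TVA matrix of the first $p-1$ coordinates. With suitable signs, $u_p\to e_p$ and $r_i^\varepsilon\to(r_i',0)'$ for $i<p$. The unit vectors $r_i$ are linearly independent and depend only on the $z_k$.

Since $u_p$ is an eigenvector of $S^{-1}$,

$$
r_p^\varepsilon\ \propto\ (\Sigma^{-1/2}S\Sigma^{-1/2})^{-1}\Sigma^{-1/2}u_p .
$$

The direction of $\Sigma^{-1/2}u_p$ tends to $e_p$. Block inversion shows that $r_p^\varepsilon$ tends to the unit vector proportional to $(-\hat\beta',1)'$, where

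$$
\hat\beta=\left(\sum_k\frac{z_kz_k'}{Q_k}\right)^{-1}\sum_k\frac{z_k\zeta_k}{Q_k},\qquad Q_k=z_k'\Sigma_0z_k .
$$

The $p$ limiting vectors form a basis. Replacing the $r_i^\varepsilon$ by their limits therefore changes the squared cosine by an amount that tends to zero uniformly in the coefficients $c_ig_i$.

Put

$$
\xi=\sum_{i<p}c_ig_ir_i,\qquad \sigma^2=\sum_{i<p}c_i^2,\qquad \mu=\max_{i<p}|r_i'\hat\beta| .
$$

After the replacement, the portfolio vector is proportional to $((s\xi-\hat\beta)',1)'$ for some scalar $s$. Its squared cosine with $e_p$ is at most

$$
\left\{1+|\hat\beta|^2-\frac{(\xi'\hat\beta)^2}{|\xi|^2}\right\}^{-1}.
$$

Given the returns, $\xi$ is centered Gaussian, with $\mathrm E_g|\xi|^2=\sigma^2$ and $\mathrm E_g(\xi'\hat\beta)^2\le\mu^2\sigma^2$. By (9) and Markov's inequality,

$$
\Pr\nolimits_g(|\xi|^2\le\mu\sigma^2)\le2\sqrt\mu,\qquad \Pr\nolimits_g\{(\xi'\hat\beta)^2>\mu^{3/2}\sigma^2\}\le\sqrt\mu .
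$$

Outside these events, $(\xi'\hat\beta)^2/|\xi|^2\le\sqrt\mu$. These bounds do not depend on the rule. Dominated convergence gives, for fixed $n$ and $p$,

$$
\limsup_{\varepsilon\downarrow0}\ \sup_{P\in\mathcal R}\int\mathrm E\,\mathcal E(P,O\Sigma O')\,dO
\le\mathrm E\left\{\frac1{1+|\hat\beta|^2}+\min(1,4\sqrt\mu)\right\}. \tag{16}
$$

Given the $z_k$, we have $\hat\beta\sim N(0,\Gamma)$, with $\Gamma$ from setting (I) and $d=p-1$. The conditional variance of $|\hat\beta|^2$ is at most $2\|\Gamma\|\operatorname{tr}\Gamma$. Lemma 6.2 and a Gaussian union bound give

$$
|\hat\beta|^2=\eta^{-1}-1+o_p(1),\qquad \mu=O_p(p^{-1/6}\sqrt{\log p}).
$$

By (10), the right side of (16) is $\eta(\Sigma_0,y)+o(1)$. Choosing $\varepsilon_p$ small enough for each $p$ completes the proof. ∎

**Proof of Theorem 3.2(a).** For the upper bound, apply Theorem 3.1 with the largest eigenvalue of $\Sigma_0$ tending to one. Then $\eta(\Sigma_0,y)\to\eta_*(y)$ by (10). By Lemma 3.1, it remains to prove (5).

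Use setting (I) with $d=p$, so that

$$
(A/\tau)\,\Sigma^{1/2}S^{-1}\Sigma^{1/2}=\eta G .
$$

Put $\psi(t)=\chi(t)\{1-A/C(t)\}/t$, with $\psi(0)=0$, and define $\hat\psi$ using $\hat A$ and $\hat C$. Without the floor in (4), the estimator would be

$$
\tilde P=(\hat A/\hat\tau)S^{-1}+\hat\psi(\hat\Sigma).
$$

By (10), $\psi$ has Lipschitz constant at most $K\epsilon_n^{-2}$, and $\sup|\hat\psi-\psi|\le K\epsilon_n^{-1}|q-\lambda|$. Lemmas 6.2 and 6.4 now give

$$
\|\Sigma^{1/2}\tilde P\Sigma^{1/2}-\Omega^\circ\|=o_p(1),\qquad \Omega^\circ:=\eta G+\Sigma\psi(\Sigma). \tag{17}
$$

We check that the floor is negligible. If $q_i\le\epsilon_n$, the $i$th eigenvalue of $\tilde P$ is at least $\hat A/\hat\tau$, which exceeds $\epsilon_n$ for large $n$. Uniformly over indices with $q_i>\epsilon_n$, Lemma 6.4 shows that this eigenvalue equals

$$
\frac A{\tau\theta_i}+\psi(\lambda_i)+O_p(n^{-1/4})
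=\frac1{\lambda_i}\left[\frac A{D_i}+\chi(\lambda_i)\left(1-\frac A{C_i}\right)\right]+O_p(n^{-1/4}).
$$

The bracket is nonnegative by Lemma 6.1, since $0\le\chi\le1$. Hence $\|P^*-\tilde P\|=o_p(1)$. As $\|\Sigma\|\le1$, relation (17) also holds with $P^*$ in place of $\tilde P$.

By Lemma 6.3, the matrix $\mathrm E(\Omega^\circ-I)^2$ is diagonal, with $j$th entry

$$
\{1-\chi(\lambda_j)\}^2\left(1-\frac A{C_j}\right)^2+\frac{AB_j}{C_j^2}+o(1).
$$

If $\lambda_j\ge2\epsilon_n$, this is at most $1/2+o(1)$ by Lemma 6.1. Otherwise it is at most $1-\eta+o(1)$ by (11). Thus, uniformly over unit vectors $\omega$,

$$
\mathrm E|(\Omega^\circ-I)\omega|^2\le\max(1/2,\,1-\eta)+o(1).
$$

Combining this with (6) and (17) proves (5). ∎

**Proof of Theorem 3.2(b).** Inequality (16) holds for every $n>p$. Take $\Sigma_0\propto\operatorname{diag}(1,\rho I_d)$ with $d=p-2$, and write its whitened returns as $(f_k,z_k')'$.

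As $\rho\downarrow0$, the vector $\hat\beta$ tends to the least squares coefficient in the following regression. The response $Y$ has entries $\zeta_k/|f_k|$. The regressors are the vector $s$ with entries $\operatorname{sign}f_k$ and the matrix $F$ with rows $z_k'/|f_k|$. The signs $s$ are independent of $(F,Y)$.

Let $H=F(F'F)^{-1}F'$ and $\tilde\beta=(F'F)^{-1}F'Y$. The coefficients of $s$ and $F$ are, respectively,

$$
\hat\alpha=\frac{s'(I-H)Y}{s'(I-H)s},\qquad \tilde\beta-\hat\alpha(F'F)^{-1}F's .
$$

Since $\mathrm E\,s'Hs=d=o(n)$, the denominator is $n\{1+o_p(1)\}$. In the notation of setting (II), the second moment of the numerator, given the $z_k$ and $|f_k|$, is

$$
\sum_k\frac{1-H_{kk}}{f_k^2}=\frac1\tau\sum_k\frac1{R_k+T_k}=O_p(d/\tau)=O_p(n^2/d).
$$

Here we used Lemma 6.2 and (13). Hence $\hat\alpha=o_p(1)$. Averaging over the signs also gives

$$
\mathrm E_s|(F'F)^{-1}F's|^2=\tau\operatorname{tr}G/d=o_p(1).
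$$

We can therefore choose $\rho=\rho_p$ so that $\hat\beta=(0,\tilde\beta')'+o_p(1)$ in Euclidean norm. Given the $f_k$ and $z_k$, the vectors $r_i$ are fixed and $\tilde\beta\sim N(0,\Gamma)$. Lemma 6.2, with $\eta\to1/2$, gives $|\hat\beta|^2\to1$ and $\mu\to0$ in probability. The right side of (16) tends to $1/2$. ∎

**Proof of Theorem 3.3(a).** The trace efficiency is the squared cosine, in Frobenius inner product, between $\Omega\Sigma^{-1/2}$ and $\Sigma^{-1/2}$. Since $P^q$ maximizes it, we may compare with $(A/\tau)S^{-1}$. Lemma 6.3 and (11) give

$$
\mathrm E\,\bar{\mathcal E}(P^q,\Sigma)\ge1-\frac{\sum_j\lambda_j^{-1}\mathrm E|(\eta G-I)e_j|^2}{\operatorname{tr}\Sigma^{-1}}
\ge\eta-\frac{Kp}{\operatorname{tr}\Sigma^{-1}}-o(1).
$$

This proves the lower bound, because $\operatorname{tr}\Sigma^{-1}\ge p^2$.

For the matrices in the proof of Theorem 3.1, as $\varepsilon\downarrow0$,

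$$
\bar{\mathcal E}(P^q,\Sigma)=\frac{\sum_iq_i^{-1}}{\operatorname{tr}\Sigma^{-1}}\longrightarrow\lim_{\varepsilon\downarrow0}(e_p'r_p^\varepsilon)^2=\frac1{1+|\hat\beta|^2}.
$$

Its expectation tends to $\eta_*(y)$ when the largest eigenvalue of $\Sigma_0$ tends to one. ∎

**Proof of Theorem 3.3(b).** Take $\Sigma\propto\operatorname{diag}(1,\varepsilon I_d)$ with $d=p-1$, and write the whitened returns as $(f_k,z_k')'$. For $P^q$, we have $\Omega=\sum_ir_i^\varepsilon r_i^{\varepsilon\prime}$, where $r_i^\varepsilon=\Sigma^{1/2}u_i/\sqrt{q_i}$. We first choose $\varepsilon=\varepsilon_p$ so that $\Omega_{11}\to\infty$ in probability.

Put

$$
c_k=z_k/f_k,\qquad \bar c=n^{-1}\sum_kc_k,\qquad \Xi=\sum_k(c_k-\bar c)(c_k-\bar c)' .
$$

The $r_i^\varepsilon$ are the right eigenvectors of $(\Sigma^{-1/2}S\Sigma^{-1/2})^{-1}\operatorname{diag}(\varepsilon,I_d)$. By block inversion, this matrix tends, as $\varepsilon\downarrow0$, to

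$$
n\begin{pmatrix}0&-\bar c'\Xi^{-1}\\0&\Xi^{-1}\end{pmatrix}.
$$

Each simple eigenvalue of $\Xi$, with unit eigenvector $o_i$, thus gives a limiting vector proportional to $(-\bar c'o_i,\ o_i')'$. If the $m$ largest eigenvalues of $\Xi$ are simple, then

$$
\liminf_{\varepsilon\downarrow0}\Omega_{11}\ge\sum_{i\le m}\frac{(\bar c'o_i)^2}{1+(\bar c'o_i)^2}. \tag{18}
$$

Order the observations by increasing $|f_k|$. Set $\rho_k=1/(n|f_k|)$ and $w_k=\operatorname{sign}(f_k)z_k/\sqrt d$. The $w_k$ are independent $N(0,I_d/d)$ vectors, independent of the $\rho_k$, and

$$
\frac{\bar c}{\sqrt d}=\sum_k\rho_kw_k,\qquad \frac\Xi{n^2d}=\sum_k\rho_k^2w_kw_k'-\frac{\bar c\bar c'}{nd}. \tag{19}
$$

Any fixed initial segment of $(1/\rho_k)$ converges in distribution to the first points of a homogeneous Poisson process. These points are positive and distinct. The corresponding $w_k$ are asymptotically orthonormal.

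Since $\Pr(|f|\le x)\le x$ for a standard normal $f$, comparison with uniform order statistics gives

$$
\mathrm E\rho_k^2\le\frac1{(k-1)(k-2)},\qquad k\ge3 .
$$

In (19), the terms with $k>N$ therefore contribute $O(1/N)$ in expected squared norm to the first sum, and $O(1/N)$ in expected trace to the second. The last matrix in (19) has norm $O_p(1/n)$.

Apply eigenvector perturbation, letting first $p\to\infty$ and then $N\to\infty$. For every fixed $i$, the $i$th largest eigenvalue of $\Xi$ is simple with probability tending to one. With a suitable sign,

$$
|o_i-w_i|=o_p(1),\qquad \bar c'o_i/\sqrt d=\rho_i+o_p(1).
$$

The right side of (18) thus tends to $m$ in probability. Since $m$ is arbitrary, we can choose $\varepsilon_p$ so that $\Omega_{11}\to\infty$ in probability.

Finally, $\operatorname{tr}\Omega=p$, so symmetry of the last $d$ coordinates gives $\mathrm E\Omega_{22}\le p/d$. Positive semidefiniteness then gives $\Omega_{12}/\Omega_{11}\to0$ in probability. For fixed $\alpha\in(0,1)$, orient $\Sigma$ so that $\omega=\alpha e_1+\sqrt{1-\alpha^2}\,e_2$. By (6),

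$$
\mathcal E(P^q,\Sigma)\le\frac{(\omega'\Omega\omega)^2}{(e_1'\Omega\omega)^2}\longrightarrow\alpha^2
$$

in probability. Efficiency is bounded by one, so letting $\alpha\downarrow0$ sufficiently slowly completes the proof. ∎
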